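\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}

\def\uno{\mathbbm 1}
\def\vol{\mathrm{vol}}
\def\fro{\mathrm{F}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A sharp threshold for detecting modules
from dominant modularity eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Communities and anti-communities can be sought together by maximizing the sum of the squared normalized modularities of disjoint node sets, a problem whose relaxation is solved by dominant eigenvectors. We determine when the dominant eigenvalues guarantee that good node sets exist. If the degree-normalized modularity matrix has $N$ eigenvalues of modulus at least $\lambda>1/3$, then some family of sets has value at least $cN$, where $c>0$ depends only on $\lambda$. In the worst case, $N^{(1+\lambda)/(3\lambda-1)+o(1)}$ sets are necessary and sufficient for a value of order $N$. For large $N$ these sets can all be taken to be communities, even if the $N$ eigenvalues are negative. At $\lambda=1/3$ the optimum can be at most $2$, however large $N$ is.
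\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with what the spectrum of a network can guarantee about its communities and anti-communities. These are node sets that contain, respectively, many more or many fewer edges than a random model predicts. Modularity measures the difference \cite{Newman,NG}, and a set of either kind is called a module.

Fasino and Tudisco \cite{FT} proposed to search for both kinds at once, by maximizing the sum of the squared normalized modularities of disjoint sets. They relaxed that problem to the computation of the eigenvalues of largest modulus of a modularity matrix, and proved that a good family of modules produces such eigenvalues. A user of the method reasons in the opposite direction, from eigenvalues to modules. So it is natural to ask how large the dominant eigenvalues must be before some family of sets is sure to achieve a fixed fraction of the relaxed value, and how many sets this takes.

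In this work we show that, when modularity is normalized by volume, the answer to the first question is $1/3$. Above that threshold a fixed fraction is always achieved, regardless of the size of the graph and of the number and signs of the eigenvalues. We also find the exact exponent of the number of sets required, and we obtain the corresponding results for every power $p\geq1$ of the modularity. We then analyze a block model that shows the optimality of our bounds, even among regular unweighted graphs.

\subsection{Notations and preliminaries}

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$, with symmetric nonnegative adjacency matrix $A=(a_{ij})$ and positive degree vector $d=A\uno$. The characteristic vector of $C\subseteq V$ is $\uno_C$. For any vector $\nu$ and symmetric matrix $F$ we write
$$
  \nu(C)=\sum_{i\in C}\nu_i,\qquad F(C)=\uno_C^TF\uno_C ,
$$
and we put $\vol(C)=d(C)$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\fro$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. Inequalities between matrices are entrywise.

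Vertices carry weights $\mu_i$, and throughout the paper we assume
\begin{equation}\label{eq:mu}
  \mu_i\geq d_i,\qquad i\in V .
\end{equation}
The main case is $\mu=d$. Regularized degrees $\mu_i=d_i+t$ with $t>0$ are also covered, and any positive weights satisfy \eqref{eq:mu} after a rescaling. For instance, our results apply to the normalization by cardinality if eigenvalues and modularities are measured in units of the maximum degree.

In Section \ref{sec:cube} we need Bonami's hypercontractive inequality, in the following form; see \cite[Ch.\ 9]{OD}.

\begin{theorem}[Bonami]\label{thm:bonami}
Let $f:\mathbb Z_2^N\to\mathbb R$ have Fourier coefficients $\hat f(I)=\mathbb E\,f(x)(-1)^{\sum_{i\in I}x_i}$, where $I\subseteq\{1,\dots,N\}$ and $x$ is uniformly distributed. For $0\leq\lambda\leq1$,
$$
  \sum_I\lambda^{|I|}\hat f(I)^2\leq\big(\mathbb E\,|f|^{1+\lambda}\big)^{2/(1+\lambda)} .
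$$
\end{theorem}

\subsection{The objective function and its relaxation}

We recall the setting of \cite{FT}. Let $W=\mathrm{Diag}(\mu)$ and
$$
  \widehat M=A-dd^T\!/\vol(V),\qquad M=W^{-1/2}\widehat MW^{-1/2}.
$$
The eigenvalues of $M$ are numbered so that $|\lambda_1|\geq\dots\geq|\lambda_n|$. By \eqref{eq:mu} they lie in $[-1,1]$. A nonempty set $C$ has measure vector $\chi_C=W^{1/2}\uno_C/\sqrt{\mu(C)}$ and normalized modularity
\begin{equation}\label{eq:q}
  q(C)=\chi_C^TM\chi_C=\frac{A(C)}{\mu(C)}-\frac{\vol(C)^2}{\mu(C)\vol(V)} .
\end{equation}
For $p\geq1$ and $k\geq1$ we define
$$
  \sigma_{k,p}=\max\sum_i|q(C_i)|^p,
$$
where the maximum is over all families of at most $k$ pairwise disjoint nonempty sets. The problem posed in \cite{FT} is the case $p=2$.

If $X$ has orthonormal columns, let $\mathcal H(X)$ be the space of the matrices $XTX^T$ with $T$ diagonal. When the columns of $X$ are the measure vectors of disjoint sets $C_i$, the Frobenius angle between $M$ and that space satisfies
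\begin{equation}\label{eq:cos}
  \cos(M,\mathcal H(X))^2=\sum_iq(C_i)^2/\|M\|_\fro^2 .
\end{equation}
The relaxation of rank $r$ maximizes the cosine over all matrices with $r$ orthonormal columns. It is solved by a matrix $X_r^*$ of dominant eigenvectors, and
\begin{equation}\label{eq:relax}
  \cos(M,\mathcal H(X_r^*))^2=\sum_{i=1}^r\lambda_i^2/\|M\|_\fro^2 .
\end{equation}

\section{Eigenvalues and modules}

The passage from eigenvalues to node sets has a long history, which we review for $\mu=d$. For a single eigenvalue it is the subject of the converses to the expander mixing lemma, due to Bilu and Linial \cite{BL} and Butler \cite{Butler}. For several eigenvalues, most results are stated in terms of the conductance $\varphi(C)=1-A(C)/\vol(C)$. Since $q(C)=1-\varphi(C)-\vol(C)/\vol(V)$, they are also results on normalized modularity; see \cite{Bolla}.

Suppose that $M$ has $N\geq2$ eigenvalues not smaller than $\lambda$. The higher-order Cheeger inequalities of Lee, Oveis Gharan and Trevisan \cite{LOT} and of Louis, Raghavendra, Tetali and Vempala \cite{LRTV} give $\Omega(N)$ disjoint sets of conductance $O(\sqrt{(1-\lambda)\log N})$. Li \cite{Li} recently obtained that bound with no loss in the number of sets, and reports an independent proof by Lau. These results give $\sigma_{N,2}=\Omega(N)$ when $1-\lambda$ is a small multiple of $1/\log N$. For fixed $\lambda<1$ they become vacuous as $N$ grows.

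A second approach, due to Arora, Barak and Steurer \cite{ABS}, uses random walks. In Steurer's refinement, as presented in \cite{OW}, it gives for each $t\geq3$ a set of relative volume $O(N^{-1+1/t})$ and conductance $O(\sqrt{t(1-\lambda)\log n/\log N})$. Steurer \cite{Steurer} also adapted the method to conductances close to one. Here the estimates deteriorate with the size $n$ of the graph. To our knowledge, no bound of order $N$ on $\max_k\sigma_{k,2}$, uniform in $n$, was available for any fixed $\lambda<1$.

Negative eigenvalues are usually associated with anti-communities \cite{FT,Newman}, and those near $-1$ with almost bipartite subgraphs \cite{Liu}. However, under \eqref{eq:mu} anti-communities can contribute very little to the objective. Indeed, \eqref{eq:q} gives $q(C)\geq-\vol(C)/\vol(V)$, so every disjoint family satisfies
\begin{equation}\label{eq:anti}
  \sum_{i:\,q(C_i)<0}|q(C_i)|^p\leq1 .
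\end{equation}
Thus a large relaxed value can only be realized by communities, whatever the signs of the eigenvalues. A spectral counterpart of this phenomenon was found by Buhai, Hua, Steurer and V\'ari-Kakas \cite{BHSV}: if the normalized adjacency matrix has $N$ eigenvalues not larger than $-\lambda$, then it has $\Omega(N)$ eigenvalues not smaller than any fixed $\lambda'<\lambda^2$. Using that result would raise our threshold for negative eigenvalues to $1/\sqrt3$, so we treat the two signs together.

\section{Modules forced by dominant eigenvalues}

For $0<\lambda<1$ and $p\geq1$ let
$$
  N(\lambda)=\#\{i:|\lambda_i|\geq\lambda\},\qquad
  \beta_p(\lambda)=1-p\,\frac{1-\lambda}{1+\lambda} .
$$
The exponent $\beta_p(\lambda)$ is positive exactly when $\lambda>(p-1)/(p+1)$. In particular, $\beta_2(\lambda)=(3\lambda-1)/(1+\lambda)$. Our main result is the following.

\begin{theorem}\label{thm:main}
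Let $p\geq1$, $0<\lambda<1$ and $0<\beta<\beta_p(\lambda)$. There are constants $c,m_0>0$, depending only on $p,\lambda,\beta$, such that for every graph, all weights satisfying \eqref{eq:mu} and every $k\geq1$,
$$
  \sigma_{k,p}\geq c\,\min\{N(\lambda),k^\beta\} .
$$
If the minimum is at least $m_0$, then the bound is achieved by sets that all have positive modularity.
\end{theorem}

The proof occupies Section \ref{sec:analysis}. In Section \ref{sec:cube} we show that the threshold, the exponent $\beta_p(\lambda)$ and the linear dependence on $N(\lambda)$ are all best possible. In terms of angles, the answer to our initial question reads as follows.

\begin{corollary}\label{cor:angle}
Let $1/3<\lambda<1$ and $\omega>(1+\lambda)/(3\lambda-1)$. There is $c>0$, depending only on $\lambda$ and $\omega$, with the following property. Whenever $|\lambda_r|\geq\lambda$, there are at most $\lceil r^\omega\rceil$ disjoint sets whose measure vectors form a matrix $X$ with
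$$
  \cos(M,\mathcal H(X))\geq c\,\cos(M,\mathcal H(X_r^*)) .
$$
No such constant exists if $0\leq\omega<(1+\lambda)/(3\lambda-1)$. If $\lambda\leq1/3$, no such constant exists even when the number of sets is unrestricted.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} with $\beta=1/\omega$ and $k=\lceil r^\omega\rceil$ gives $\sigma_{k,2}\geq cr\geq c\sum_{i\leq r}\lambda_i^2$. The first claim follows from \eqref{eq:cos} and \eqref{eq:relax}.

If $\omega\beta_2(\lambda)<1$, choose a rational $\lambda'\in[\lambda,1)$ with $\omega\beta_2(\lambda')<1$. Theorem \ref{thm:cube} below provides graphs with $\sum_{i\leq r}\lambda_i^2=r\lambda'^2$ and $\sigma_{k,2}\leq2k^{\beta_2(\lambda')}=o(r)$. For the last claim use the same theorem with $\lambda'=1/3$, which gives $\sigma_{k,2}\leq2$ for all $k$.
\end{proof}

\begin{example}
Suppose that $M$ has $N$ eigenvalues of modulus at least $1/2$. The relaxation of rank $N$ has value $\sum_{i\leq N}\lambda_i^2\geq N/4$. With $N+1$ sets, the number used in the experiments of \cite{FT}, the best value of $\sum_iq(C_i)^2$ is only $N^{1/3+o(1)}$ in the worst case. To be sure of a value of order $N$ one needs about $N^3$ sets, in the sense that any exponent above $3$ suffices and none below $3$ does.
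\end{example}

\section{Analysis of the relaxation}\label{sec:analysis}

In this section we prove Theorem \ref{thm:main}. We first describe the idea informally. The rows of an eigenvector matrix place the vertices on a sphere, with adjacent vertices having correlation about $\pm\lambda$. A random pair of opposite caps of measure $\delta$ keeps a fraction about $\delta^{(1-\lambda)/(1+\lambda)}$ of its edges inside. Hence $1/\delta$ such sets should have total value $\delta^{-\beta_p(\lambda)}$. This Gaussian rounding is standard, and the same exponent governs the algorithm of Charikar, Makarychev and Makarychev \cite{CMM}; see also \cite{LRTV}.

Orthogonality of $r$ eigenvectors controls the weights of the caps only down to $\delta\approx1/r$, which yields a value of about $r^{\beta_p(\lambda)}$. To reach order $r$ we need much smaller caps, and at that scale the rows may form clusters. We break up the clusters by subtracting their means, an idea borrowed from the data-dependent hashing of Andoni and Razenshteyn \cite{AR}. The main step is to show that this does not destroy the correlation along many edges, unless good sets already exist. For that we combine the rounding estimate with a random walk argument in the style of \cite{ABS}, one scale at a time.

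\subsection{One eigenvalue}

The first lemma is a variant of the converse mixing lemmas in \cite{BL,Butler}. We include a proof of the form that we need.

\begin{lemma}\label{lem:one}
Let $\nu$ be a positive vector, $D=\mathrm{Diag}(\nu)$ and $\kappa>0$. Let $S=(s_{ij})$ be symmetric, with $\sum_j|s_{ij}|\leq2\nu_i$ for all $i$ and $|S(C)|\leq\kappa\nu(C)$ for all $C$. Then $\|D^{-1/2}SD^{-1/2}\|\leq8\sqrt\kappa$.
\end{lemma}

\begin{proof}
Given a vector $x$ and $t>0$, let $z_t$ have entries $\mathrm{sign}(x_i)$ where $|x_i|>t$, and zero elsewhere. Let $m(t)$ be the $\nu$-weight of its support. Then $x=\int_0^\infty z_t\,dt$ and $x^TDx=\int_0^\infty2t\,m(t)\,dt$.

Let $s<t$. The bound on the row sums gives $|z_s^TSz_t|\leq2m(t)$. Next, if $C$ and $C'$ are disjoint or equal then $|\uno_C^TS\uno_{C'}|\leq\kappa(\nu(C)+\nu(C'))$, by polarization. The support of $z_s$ splits into four sets on which both $z_s$ and $z_t$ are constant, so $|z_s^TSz_t|\leq8\kappa m(s)$. For $L>0$, use the latter bound when $t\leq Ls$ and the former when $s<t/L$. We obtain
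$$
  |x^TSx|\leq2\int_0^\infty8\kappa m(s)Ls\,ds+2\int_0^\infty2m(t)\frac tL\,dt
  =\Big(8\kappa L+\frac2L\Big)x^TDx .
$$
The choice $L=1/(2\sqrt\kappa)$ proves the claim.
\end{proof}

Taking $S=\widehat M$ and $\nu=\mu$ we get
\begin{equation}\label{eq:one}
  \max_C|q(C)|\geq\lambda_1^2/64 .
\end{equation}

\subsection{Configurations}

For the rest of this section fix $p,\lambda,\beta$ as in Theorem \ref{thm:main}, and put
$$
  \gamma=1/p,\qquad\alpha=(1-\beta)/p .
$$
Then $\gamma-\alpha=\gamma\beta$ and $\alpha>(1-\lambda)/(1+\lambda)$. Hence we can fix numbers $0<\rho_0<\rho<\lambda$ and $0<\tau\leq\rho_0^2/4$ such that
\begin{equation}\label{eq:param}
  \frac{1-\rho_0}{1+\rho_0}<(1-4\tau)\alpha .
\end{equation}
The letter $K$ denotes positive constants that depend only on these parameters and may change from line to line.

\begin{definition}
A {\em configuration} of rank $r\geq2$ on a finite set $\Omega$ is a triple $(\nu,\theta,F)$ consisting of weights $\nu_i>0$, unit vectors $\theta_i\in\mathbb R^r$, and a symmetric nonnegative matrix $F=(f_{ij})$, such that
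$$
  \sum_i\nu_i\theta_i\theta_i^T=I,\qquad\sum_jf_{ij}\leq\nu_i,\qquad
  f_{ij}=0\ \text{ if }\ |\theta_i^T\theta_j|<\rho .
$$
Let $h_*=r^{-1/\beta}$. A set $C\subseteq\Omega$ is {\em $\eps$-dense} if
$$
  F(C)>\eps\,\nu(C)\big(\nu(C)^\gamma+h_*^\alpha\big) .
$$
\end{definition}

Note that $\nu(\Omega)=r$. Given a configuration, we put $D=\mathrm{Diag}(\nu)$ and denote by $U$ the matrix with rows $\sqrt{\nu_i}\,\theta_i^T$, so that $U^TU=I$. For nonempty $T\subseteq\Omega$ we write $\phi_T=D^{1/2}\uno_T/\sqrt{\nu(T)}$.

\begin{lemma}\label{lem:conf}
Let $L=2/(\lambda-\rho)$ and $\eta=e^{-L}/(2L)$. If $r\geq2$ and $N(\lambda)\geq2r+1$, then there are a configuration of rank $r$ on a set $\Omega\subseteq V$ and a partition of $\Omega$ into parts, called shells, such that:
\begin{enumerate}
\item $F(\Omega)\geq2\eta r$, and $f_{ij}=0$ when $i,j$ lie in different shells;
\item $A(C)/\mu(C)\geq e^{-2L}F(C)/\nu(C)$ for every nonempty subset $C$ of a shell.
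\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $B=W^{-1/2}AW^{-1/2}$ is the sum of $M$ and a positive semidefinite matrix of rank one. By interlacing it has at least $2r$ eigenvalues of modulus at least $\lambda$, and $r$ of them have the same sign. Collect corresponding orthonormal eigenvectors in an $n\times r$ matrix. Let $\Omega$ index its nonzero rows, and write those rows as $\sqrt{\nu_i}\,\theta_i^T$ with $\|\theta_i\|=1$. With $x_i=\sqrt{\nu_i/\mu_i}$, summing the $r$ Rayleigh quotients and using \eqref{eq:mu} we have
$$
  \sum_{i,j\in\Omega}a_{ij}x_ix_j|\theta_i^T\theta_j|\geq\lambda r,\qquad
  \sum_{i,j\in\Omega}a_{ij}\frac{x_i^2+x_j^2}2\leq r .
$$
Pairs with $|\theta_i^T\theta_j|<\rho$ contribute at most $\rho r$ to the first sum.

Cut the real line into intervals of length $L$ with a uniformly random shift, and group the vertices by the interval containing $\log x_i$. A pair $i,j$ is separated with probability at most $|\log(x_i/x_j)|/L$. Since $|t|\leq\cosh t$, we have $x_ix_j|\log(x_i/x_j)|\leq(x_i^2+x_j^2)/2$. So for some shift the separated pairs contribute at most $r/L$ to the first sum. That shift defines the shells.

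The pairs that lie in a common shell and satisfy $|\theta_i^T\theta_j|\geq\rho$ contribute at least $(\lambda-\rho-1/L)r=r/L$. Set $f_{ij}=a_{ij}\min\{x_i,x_j\}^2$ for those pairs, and $f_{ij}=0$ otherwise. Then $\sum_jf_{ij}\leq d_ix_i^2\leq\nu_i$. On the retained pairs $f_{ij}\geq e^{-L}a_{ij}x_ix_j$, which proves the first claim. The second follows from $F(C)\leq A(C)\max_{i\in C}x_i^2$ and $\nu(C)\geq\mu(C)\min_{i\in C}x_i^2$.
\end{proof}

\subsection{Recentering}

In the next three lemmas a configuration is given. We say that a system of vectors $(y_i)_{i\in\Omega}$ in $\mathbb R^r$ is {\em $h$-spread} if, for every $j\in\Omega$,
$$
  \|y_j\|\leq1,\qquad\nu\big(\{i:|y_i^Ty_j|\geq2\tau\}\big)\leq h/\tau^2 .
$$
The matrix of the system is the matrix with rows $\sqrt{\nu_i}\,y_i^T$. The system $(\theta_i)$ is $1$-spread, because $\sum_i\nu_i(\theta_i^T\theta_j)^2=1$.

\begin{lemma}\label{lem:center}
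Let $1=h_0>h_1>\dots>h_J>0$. There are systems $y^{(0)}=\theta,y^{(1)},\dots,y^{(J)}$ such that $y^{(\ell)}$ is $h_\ell$-spread and its matrix $Y_\ell$ satisfies
$$
  U-Y_\ell=\Phi_\ell\Psi_\ell^T,\qquad\|\Psi_\ell\|\leq1 .
$$
The columns of $\Phi_\ell$ are the vectors $\phi_T$, where $T$ runs through a possibly empty list of sets with $\nu(T)\geq h_\ell$ and $\sum_T\nu(T)\leq r/\tau^2$.
\end{lemma}

\begin{proof}
Suppose that $\|y_i\|\leq1$ for all $i$ but $(y_i)$ is not $h$-spread. Then, for some $j$ and one of the vectors $x=\pm y_j$, the set $T_0=\{i:y_i^Tx\geq2\tau\}$ has weight larger than $h/(2\tau^2)$. Consider
$$
  \Gamma(T,z)=\sum_{i\in T}\nu_i\big(\|y_i\|^2-\|y_i-z\|^2-\tau^2\big) .
$$
We have $\Gamma(T_0,2\tau x)\geq3\tau^2\nu(T_0)>h$. Replacing $z$ by the $\nu$-weighted mean of the $y_i$ over $T$ does not decrease $\Gamma$, and neither does deleting from $T$ a vertex whose summand is negative. Alternating these operations, we arrive at a set $T$ with mean $z$ such that
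$$
  \nu(T)\geq\Gamma(T,z)>h,\qquad\|y_i-z\|^2\leq\|y_i\|^2-\tau^2\quad(i\in T) .
$$
A recentering step replaces $y_i$ by $y_i-z$ for all $i\in T$.

Start from $\theta$. For $\ell=1,\dots,J$ in turn, perform such steps with $h=h_\ell$ until the system is $h_\ell$-spread, and call the result $y^{(\ell)}$. Each vertex belongs to at most $\tau^{-2}$ of the sets used in the whole process. Therefore the process ends, and $\sum_T\nu(T)\leq r/\tau^2$. All sets used up to stage $\ell$ have weight at least $h_\ell$.

In matrix form, one step replaces $Y$ by $Y'=(I-\phi_T\phi_T^T)Y$. With $\psi=Y^T\phi_T$,
$$
  Y-Y'=\phi_T\psi^T,\qquad Y^TY-Y'^TY'=\psi\psi^T .
$$
Let $\Phi_\ell$ and $\Psi_\ell$ collect the vectors $\phi_T$ and $\psi$ from all steps up to the end of stage $\ell$. Summing the two identities gives $U-Y_\ell=\Phi_\ell\Psi_\ell^T$ and $\Psi_\ell\Psi_\ell^T=I-Y_\ell^TY_\ell$, whence $\|\Psi_\ell\|\leq1$.
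\end{proof}

\subsection{Random caps}

If there are no dense sets, then the edges whose ends remain correlated in a spread system obey a stronger density bound.

\begin{lemma}\label{lem:caps}
Suppose that there is no $\eps$-dense set, and let $(y_i)$ be $h$-spread with $0<h\leq1$. Let $F'=(f'_{ij})$ be symmetric, with $0\leq F'\leq F$ and $f'_{ij}=0$ whenever $|y_i^Ty_j|<\rho_0$. Then, for every $C\subseteq\Omega$,
$$
  F'(C)\leq K\eps\,\nu(C)\Big(h^{\gamma\beta}(1+\nu(C))^\gamma+(h_*/h)^\alpha\Big) .
$$
\end{lemma}

\begin{proof}
Vertices with $\|y_i\|<\rho_0$ do not contribute to $F'(C)$, so we may assume that $C$ has none. Let $(g_i)_{i\in C}$ be a centered Gaussian vector with unit variances and $\mathbb E\,g_ig_j=y_i^Ty_j$ for $i\neq j$. It exists because $\|y_i\|\leq1$. Define $\delta$, $t\geq0$ and a random set $S$ by
$$
  \delta=h^{1/(1-4\tau)}=e^{-t^2/2},\qquad S=\{i\in C:|g_i|\geq t\} .
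$$
The Gaussian tail bound gives $\mathbb P(i\in S)\leq\delta$, so $\mathbb E\,\nu(S)\leq\delta\nu(C)$.

Suppose that $|y_i^Ty_j|<2\tau$. Then $i\neq j$, as $\rho_0^2>2\tau$, and both $g_i\pm g_j$ have variance at most $2+4\tau$. If $i,j\in S$, one of these two variables has modulus at least $2t$. Hence
$$
  \mathbb P(i,j\in S)\leq2\delta^{2/(1+2\tau)}\leq2\delta^{2-4\tau}=2\delta h .
$$
For each $j$, the remaining indices $i$ have total weight at most $h/\tau^2$. It follows that $\mathbb E\,\nu(S)^2\leq K\delta h\,\nu(C)(1+\nu(C))$. By H\"older's inequality,
\begin{equation}\label{eq:upper}
  \mathbb E\,\nu(S)^{1+\gamma}\leq\big(\mathbb E\,\nu(S)\big)^{1-\gamma}\big(\mathbb E\,\nu(S)^2\big)^\gamma
  \leq K\delta h^\gamma\nu(C)(1+\nu(C))^\gamma .
\end{equation}

Now suppose that $f'_{ij}>0$. The correlation of $g_i$ and $g_j$ has modulus $\varrho\geq\rho_0$, also when $i=j$. Up to the sign of $g_j$, the pair is distributed as $(ag+bg',ag-bg')$, where $g,g'$ are independent standard Gaussians, $a=\sqrt{(1+\varrho)/2}$ and $0\leq b\leq1$. With $a_0=\sqrt{(1+\rho_0)/2}$ we get
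$$
  \mathbb P(i,j\in S)\geq\mathbb P\Big(g\geq\frac{t+1}{a_0}\Big)\mathbb P(|g'|\leq1)
  \geq K^{-1}\exp\Big(-\frac12\Big(\frac{t+1}{a_0}+1\Big)^2\Big) .
$$
By \eqref{eq:param} we have the strict inequality $a_0^{-2}<1+(1-4\tau)\alpha$. So, uniformly in $t\geq0$,
\begin{equation}\label{eq:lower}
  \mathbb P(i,j\in S)\geq K^{-1}\delta^{1+(1-4\tau)\alpha}=K^{-1}\delta h^\alpha .
\end{equation}
Since $S$ is never $\eps$-dense, \eqref{eq:upper} and \eqref{eq:lower} yield
$$
  K^{-1}\delta h^\alpha F'(C)\leq\mathbb E\,F(S)
  \leq K\eps\delta\,\nu(C)\big(h^\gamma(1+\nu(C))^\gamma+h_*^\alpha\big) .
$$
Dividing by $\delta h^\alpha$ completes the proof.
\end{proof}

\subsection{Random walks}

A density bound of this kind forces a random walk to disperse quickly, and so the vectors $\phi_T$ subtracted in Lemma \ref{lem:center} are nearly annihilated by a few steps of the walk.

\begin{lemma}\label{lem:walk}
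Let $F'$ be symmetric with $0\leq F'\leq F$, and suppose that $F'(C)\leq\kappa\,\nu(C)(1+\nu(C))$ for all $C$, where $\kappa>0$ and $\xi:=12\kappa^{1/4}\leq1$. Let $P=D^{-1/2}F'D^{-1/2}$. Then, for every nonempty $T$ and every integer $s\geq1$,
$$
  \|P^s\phi_T\|\leq\xi^s+s\xi\sqrt{\nu(T)} .
$$
\end{lemma}

\begin{proof}
Write $\|v\|_\nu=\|D^{1/2}v\|$. Let $v\geq0$ satisfy $\sum_i\nu_iv_i\leq1$, and let $w=D^{-1}F'v$. By the bound on the row sums of $F$, the vector $w$ has the same two properties, and $\|P\|\leq1$.

The set $S=\{i:\max\{v_i,w_i\}>2\sqrt\kappa\}$ has weight at most $\kappa^{-1/2}$. Thus $F'(C)\leq2\sqrt\kappa\,\nu(C)$ for all $C\subseteq S$. By Lemma \ref{lem:one}, the principal submatrix of $P$ indexed by $S$ has norm at most $8\sqrt2\kappa^{1/4}\leq\xi$. The restrictions of $v$ and $w$ to $\Omega\setminus S$ each have $\nu$-norm at most $\sqrt2\kappa^{1/4}$. Splitting both vectors accordingly, we find
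$$
  \|w\|_\nu\leq\xi\|v\|_\nu+2\sqrt2\kappa^{1/4}\leq\xi(\|v\|_\nu+1) .
$$
Iterating from $v=\uno_T/\nu(T)$ gives $\|(D^{-1}F')^sv\|_\nu\leq\xi^s\nu(T)^{-1/2}+s\xi$. Finally, $P^s\phi_T=\sqrt{\nu(T)}\,D^{1/2}(D^{-1}F')^sv$.
\end{proof}

\subsection{Dense sets}

We can now prove the central estimate. Its essential feature is that $\eps$ depends neither on the rank nor on the number of vertices.

\begin{theorem}\label{thm:dense}
Let $\eta$ be as in Lemma \ref{lem:conf}. There is $\eps>0$, depending only on the fixed parameters, such that every configuration of rank $r$ with $F(\Omega)>\eta r$ has an $\eps$-dense set.
\end{theorem}

\begin{proof}
Suppose that there is no $\eps$-dense set. Put $h_0=1$ and $h_\ell=h_*^{2^{\ell-J}}$ for $1\leq\ell\leq J$, where $J\geq1$ is chosen so that $1/4<h_1\leq1/2$. This is possible because $h_*\leq1/2$. Then
\begin{equation}\label{eq:scales}
  h_J=h_*,\qquad h_\ell\leq2^{-\ell},\qquad h_{\ell-1}^2/4\leq h_\ell\leq h_{\ell-1}^2 .
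\end{equation}
Take the systems $y^{(\ell)}$ from Lemma \ref{lem:center}, and split $F=F_1+\dots+F_J+F_*$ as follows. A nonzero entry $f_{ij}$ goes to $F_\ell$ if $\ell$ is the first index with $|(y_i^{(\ell)})^Ty_j^{(\ell)}|<\rho_0$. That index cannot be $0$. If there is no such index, the entry goes to $F_*$.

Lemma \ref{lem:caps}, applied to $F_*$ and $y^{(J)}$ with $C=\Omega$, gives
\begin{equation}\label{eq:last}
  F_*(\Omega)\leq K\eps r\big(r^{-\gamma}(1+r)^\gamma+1\big)\leq K\eps r .
\end{equation}

Next fix $1\leq\ell\leq J$ and let $h=h_{\ell-1}$. Lemma \ref{lem:caps} applies to $F_\ell$ and $y^{(\ell-1)}$, and $h_*/h\leq h$ by \eqref{eq:scales}. With $b=\min\{\gamma\beta,\alpha\}$ we obtain
$$
  F_\ell(C)\leq\kappa\,\nu(C)(1+\nu(C))\quad\text{for all }C,\qquad\kappa=K_1\eps h^b,
$$
where $K_1$ depends only on the fixed parameters. We require $12(K_1\eps)^{1/4}\leq1$, so that $\xi=12\kappa^{1/4}\leq h^{b/4}$. Let $s=1+\lceil4/b\rceil$. Every set $T$ in the list defining $\Phi_\ell$ satisfies
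$$
  \xi^{s-1}\leq h\leq2\sqrt{h_\ell}\leq2\sqrt{\nu(T)} .
$$
Therefore Lemma \ref{lem:walk}, with $P=D^{-1/2}F_\ell D^{-1/2}$, gives
\begin{equation}\label{eq:kill}
  \|P^s\phi_T\|\leq(s+2)\xi\sqrt{\nu(T)} .
\end{equation}

Multiply each entry of $P$ by the sign of the corresponding entry of $UU^T-Y_\ell Y_\ell^T$, and call the resulting symmetric matrix $\widetilde P$. On the support of $F_\ell$ we have $|\theta_i^T\theta_j-(y_i^{(\ell)})^Ty_j^{(\ell)}|\geq\rho-\rho_0$. Let $Z=U-Y_\ell$. Since $\|U\pm Y_\ell\|_\fro\leq2\sqrt r$,
\begin{equation}\label{eq:trace}
\begin{split}
  (\rho-\rho_0)F_\ell(\Omega)&\leq\langle\widetilde P,UU^T-Y_\ell Y_\ell^T\rangle\\
  &=\langle\widetilde PZ,U+Y_\ell\rangle\leq2\sqrt r\,\|\widetilde PZ\|_\fro .
\end{split}
\end{equation}
As $\phi_T\geq0$, we have $|\widetilde P^s\phi_T|\leq P^s\phi_T$ entrywise. So Lemma \ref{lem:center} and \eqref{eq:kill} imply
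$$
  \|\widetilde P^sZ\|_\fro^2\leq\|\widetilde P^s\Phi_\ell\|_\fro^2
  \leq(s+2)^2\xi^2\sum_T\nu(T)\leq K\xi^2r .
$$
H\"older's inequality in an eigenbasis of $\widetilde P$ now gives
$$
  \|\widetilde PZ\|_\fro\leq\|Z\|_\fro^{1-1/s}\|\widetilde P^sZ\|_\fro^{1/s}\leq K\xi^{1/s}\sqrt r .
$$
From \eqref{eq:trace} we conclude that $F_\ell(\Omega)\leq K(\eps h_{\ell-1}^b)^{1/(4s)}r$.

The integer $s$ does not depend on $\ell$, and $h_{\ell-1}\leq2^{1-\ell}$. Summing a geometric series and adding \eqref{eq:last}, we get $F(\Omega)\leq K(\eps+\eps^{1/(4s)})r$. This is at most $\eta r$ when $\eps$ is small enough.
\end{proof}

\subsection{Modules}

It remains to collect disjoint dense sets and return to the original graph.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $m=\min\{N(\lambda),k^\beta\}$, and suppose first that $m\geq6$. Put $r=\lfloor(m-1)/2\rfloor$, so that $r\geq2$ and $m/4\leq r\leq k^\beta$. Take the configuration from Lemma \ref{lem:conf} and the number $\eps$ from Theorem \ref{thm:dense}.

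Choose a maximal family of pairwise disjoint $\eps$-dense sets $C_i$, each contained in a shell, and let $R$ be their union. Let $F'$ be obtained from $F$ by setting to zero the rows and columns in $R$. For any $C\subseteq\Omega$, the number $F'(C)$ is the sum of $F(C')$ over the intersections $C'$ of $C\setminus R$ with the shells. By maximality none of those intersections is $\eps$-dense, so $F'(C)\leq\eps\nu(C)(\nu(C)^\gamma+h_*^\alpha)$. Theorem \ref{thm:dense}, applied to $(\nu,\theta,F')$, gives $F'(\Omega)\leq\eta r$. Consequently,
$$
  2\nu(R)\geq F(\Omega)-F'(\Omega)\geq\eta r .
$$

Let $c_0=(\eps e^{-2L})^p$. By Lemma \ref{lem:conf} and the definition of a dense set,
$$
  \Big(\frac{A(C_i)}{\mu(C_i)}\Big)^p\geq c_0\big(\nu(C_i)^\gamma+h_*^\alpha\big)^p
  \geq c_0\big(\nu(C_i)+r^{1-1/\beta}\big) .
$$
If the family has at most $k$ members, these quantities add up to at least $c_0\nu(R)\geq c_0\eta r/2$. Otherwise any $k$ of them add up to at least $c_0kr^{1-1/\beta}\geq c_0r$. In both cases we have at most $k$ sets with sum at least $c_1m$, where $c_1=c_0\eta/8$.

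Over disjoint sets, the subtracted terms in \eqref{eq:q} add up to at most $1$. Minkowski's inequality therefore gives
$$
  \Big(\sum_{i:\,q(C_i)>0}q(C_i)^p\Big)^{1/p}\geq(c_1m)^{1/p}-1 .
$$
This proves both claims for $m\geq m_0:=\max\{6,2^p/c_1\}$, with any $c\leq2^{-p}c_1$. If $0<m<m_0$ then $|\lambda_1|\geq\lambda$, and \eqref{eq:one} gives $\sigma_{k,p}\geq(\lambda^2/64)^pm/m_0$. The case $m=0$ is trivial.
\end{proof}

\section{Modularity analysis of a hypercube block model}\label{sec:cube}

The noisy hypercube is the usual extremal example for higher-order Cheeger inequalities \cite[\S4.4]{LOT}. It is a weighted graph with loops. We use it as the connectivity pattern of a block model, in order to obtain simple graphs for which the estimate holds for any number of sets.

\begin{theorem}\label{thm:cube}
Let $p\geq1$ and $N\geq1$, let $\lambda\in(0,1)$ be rational, and let $\zeta\in\{\lambda,-\lambda\}$. There is a connected, regular, simple unweighted graph such that, with $\mu=d$,
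$$
  \lambda_1=\dots=\lambda_N=\zeta,\qquad|\lambda_{N+1}|\leq\lambda^2,
$$
and $\sigma_{k,p}\leq2k^{\max\{\beta_p(\lambda),0\}}$ for every $k\geq1$.
\end{theorem}

\begin{proof}
For $x\in\mathbb Z_2^N$ of Hamming weight $|x|$, let
$$
  \pi(x)=\Big(\frac{1-\zeta}2\Big)^{|x|}\Big(\frac{1+\zeta}2\Big)^{N-|x|} .
$$
Fix $0<\eps\leq\lambda^2$. For large $m$ there is an integer $\Delta\in[2^{m-1},2^m)$ such that all the numbers $\Delta\pi(x)$ are integers. For each $x$, choose a uniformly random set $S_x\subseteq\mathbb Z_2^m\setminus\{0\}$ of size $\Delta\pi(x)$.

A nontrivial character of $\mathbb Z_2^m$ has average $-1/(2^m-1)$ over the nonzero elements. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, its average over $S_x$ differs from that number by more than $\eps/2$ with probability at most $2\exp(-\eps^2|S_x|/8)$. There are fewer than $2^{N+m}$ such events. So, for large $m$, we can fix the sets $S_x$ so that all these averages have modulus at most $\eps$.

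Let $V=\mathbb Z_2^N\times\mathbb Z_2^m$, and join $(x,y)$ to $(x',y')$ when $y+y'\in S_{x+x'}$. This is a simple $\Delta$-regular Cayley graph, so the characters of $V$ are eigenvectors of $A/\Delta$. Those that depend only on $x$ have eigenvalues $\zeta^{|I|}$, with $I\subseteq\{1,\dots,N\}$. All other eigenvalues have modulus at most $\eps$. Hence the graph is connected, and $M=A/\Delta-\uno\uno^T\!/n$ has the stated spectrum.

Write $M=M_0+R$, where $M_0$ has entries $2^{-m}\pi(x+x')-1/n$. Then $\|R\|\leq\eps$, and the entries of $R$ have modulus at most $1/\Delta$. Given a nonempty set $C$, let $f(x)$ be the fraction of the block $\{x\}\times\mathbb Z_2^m$ that lies in $C$, and let $t=\mathbb Ef=|C|/n$. Since $0\leq f\leq1$, Theorem \ref{thm:bonami} gives
$$
  |\chi_C^TM_0\chi_C|=\frac1t\Big|\sum_{I\neq\emptyset}\zeta^{|I|}\hat f(I)^2\Big|
  \leq t^{(1-\lambda)/(1+\lambda)} .
$$
For at most $k$ disjoint sets $C_i$, the corresponding numbers $t_i$ add up to at most $1$. Thus
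\begin{equation}\label{eq:cube}
  \sum_i|\chi_{C_i}^TM_0\chi_{C_i}|^p\leq\sum_it_i^{1-\beta_p(\lambda)}\leq k^{\max\{\beta_p(\lambda),0\}} .
\end{equation}

The errors $e_i=|\chi_{C_i}^TR\chi_{C_i}|$ satisfy $e_i\leq\eps$ and $\sum_ie_i\leq n/\Delta\leq2^{N+1}$. If $p>1$ then $\sum_ie_i^p\leq2^{N+1}\eps^{p-1}$. If $p=1$ then $0<\beta_1(\lambda)<1$ and $\sum_ie_i\leq\min\{k\eps,2^{N+1}\}\leq2^{N+1}(k\eps)^{\beta_1(\lambda)}$. In both cases, choosing $\eps$ small makes $\sum_ie_i^p$ an arbitrarily small multiple of the right-hand side of \eqref{eq:cube}, uniformly in $k$. Minkowski's inequality completes the proof.
\end{proof}

For $p=2$ and $\lambda=1/3$ these graphs have $|\lambda_N|\geq3|\lambda_{N+1}|$. So the $N$ dominant eigenvalues are well separated from the others, and the relaxed value is $N/9$. Nevertheless, no family of disjoint sets has $\sum_iq(C_i)^2>2$.

\begin{remark}
The term $N(\lambda)$ in Theorem \ref{thm:main} is also of the right order. If $u_1,\dots,u_n$ are orthonormal eigenvectors of $M$, then by convexity and Bessel's inequality
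$$
  \sum_i|q(C_i)|^p\leq\sum_{i,j}(\chi_{C_i}^Tu_j)^2|\lambda_j|^p\leq\sum_j|\lambda_j|^p .
$$
Take $\mu=d$ and $N+1$ disjoint complete graphs on $m+1$ vertices each, with $m>1/\lambda$. The nonzero eigenvalues of $M$ are $1$, with multiplicity $N$, and $-1/m$, with multiplicity $(N+1)m$. Hence $N(\lambda)=N$ and $\sigma_{k,p}\leq2N+1$ for all $k$.
\end{remark}

\section{Conclusions}

Dominant eigenvalues of the degree-normalized modularity matrix guarantee a proportionally large sum of squared modularities when their moduli exceed $1/3$ by a fixed margin. At $1/3$, even a large and well separated group of eigenvalues may correspond to a bounded optimum. Above the threshold the modules may have to be polynomially more numerous than the eigenvalues, and by \eqref{eq:anti} all but a bounded part of their value comes from communities.

Our results concern the existence of good families in the worst case. They do not assess the $k$-means rounding of \cite{FT} on networks that are close to a block structure, and we have not tried to optimize the constant $c$. We leave open the rate at which the best constant tends to zero as $\lambda$ decreases to $1/3$, and the lower order factor that accompanies the critical power $k^{\beta_p(\lambda)}$.

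\end{document}
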